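# A Property-Based Characterization of Random Spanning Forest Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic clustering function that responds to its input must have jumps, where an arbitrarily small error in the distances changes the output. Randomization can remove the jumps. We ask which randomized functions do so while keeping the properties that single linkage and min-sum share: locality, consistency, $k$-richness, scale invariance and isomorphism invariance.

We show that every such function is a random spanning forest. It outputs a clustering with probability proportional to the product, over the clusters, of a weighted count of spanning trees and a factor depending only on the cluster size. The edge weights are a fixed negative power of the distances. One choice of size factors, the random rooted forest, has all the properties. It is the only choice that is also refinement-confined and unaffected by duplicating the data. It follows that every function of this kind tends to single linkage as the distances are raised to large powers, and that none of them approximates min-sum.

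## 1 Introduction

The distances given to a clustering algorithm are usually measured with error, so a user may reasonably want the output to depend on them continuously. No useful deterministic function can offer this, since a continuous map from distance functions to partitions is constant. The natural remedy is to output a random clustering whose distribution varies continuously. It is then important to know which other properties survive.

Ackerman, Ben-David and Loker [1] provide a language for this question. They classify clustering functions by abstract properties, and they extend these properties to randomized functions. Their probabilistic version of *locality* is particularly demanding. It says that, given that a set of points turns out to be a union of clusters, those points are clustered as if the rest of the data were absent. In their taxonomy, single linkage and min-sum are both local and consistent, while the randomized heuristic that they examine is neither. They give no example of a local function that makes real use of randomness.

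We ask: *which local and consistent clustering functions are continuous?* The obvious candidates fail. Adding noise to the distances before running single linkage loses locality. Sampling from the Gibbs distribution of the min-sum cost loses scale invariance.

We show that such functions exist and that their dependence on the distances is fixed by one number. Suppose that a function is continuous, local, consistent, $k$-rich, scale invariant and isomorphism invariant. Then there are $\beta>0$ and positive numbers $u_1,u_2,\dots$ such that it outputs $\{C_1,\dots,C_k\}$ with probability proportional to

$$\prod_{i=1}^k \Big(u_{|C_i|}\sum_{T\text{ spanning tree of }C_i}\ \prod_{xy\in T}d(x,y)^{-\beta}\Big).$$

None of the hypotheses mentions trees, paths or an objective function, and consistency is only an inequality. The conclusion is nevertheless an exact formula. We also show that $u_n=n$ satisfies all the hypotheses, and that two further properties single it out.

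### 1.1 Previous work

Scale invariance, richness and consistency come from Kleinberg's impossibility theorem [13]. Single linkage has been characterized by Jardine and Sibson [11], by Carlsson and Mémoli [7], and, for a given number of clusters, by Bosagh Zadeh and Ben-David [6]. In the last of these, spanning trees enter through one of the axioms. Locality was introduced in [2] to characterize linkage-based functions. Recently, Kuroda, Dreveton, Grossglauser and Thiran [15] showed that hierarchical analogues of Kleinberg's axioms admit uncountably many mutually incompatible methods. All these results concern deterministic methods. We know of no earlier characterization of a randomized paradigm by properties of this kind.

The distributions that we arrive at are known. Random rooted forests were studied by Avena and Gaudillière [3]. They underlie the Bayesian spanning forest model of Duan and Roy [9], whose statistical guarantees are developed in [20]. Weighting a partition by a product of spanning tree counts is standard in redistricting [8]. These works adopt the distribution as a model, whereas we derive it. Stewart, Bach, Llinares-López and Berthet [18] smooth single linkage in a different way, by perturbing its input.

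Distributions that factor over clusters are Hartigan's product partition models [10]. Our derivation of such a factorization from locality is in the spirit of the Hammersley–Clifford theorem [4] and of Luce's choice axiom [16]. The main work lies in identifying the factors. Spanning tree counts are known to obey Rayleigh's monotonicity law, and Section 5 proves a converse: inequalities of this type force the factors to be spanning tree counts.

## 2 Definitions and Formal Framework

A *data set* is a finite nonempty set $X$ with a symmetric function $d$ that is positive on pairs of distinct points. As in [1, 13], the triangle inequality is not required. Subsets of $X$ inherit $d$. A *$k$-clustering* is a partition into $k$ nonempty clusters.

A *probabilistic $k$-clustering function* $F$ assigns to each data set and each $1\le k\le|X|$ a distribution $F(X,d,k)$ on $k$-clusterings. For a family $C$ of disjoint nonempty subsets of $X$, let $P_d(C)$ be the probability of $C$ under $F(\bigcup C,d,|C|)$. We omit $d$ when it is clear.

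### 2.1 Properties of probabilistic $k$-clustering functions

The first five properties are those of [1, Section 4].

**Isomorphism invariance**: $P_d(C)$ is unchanged by distance-preserving bijections.

**Scale invariance**: $P_{\lambda d}(C)=P_d(C)$ for all $\lambda>0$.

**$k$-Richness**: $\sup_d P_d(C)=1$ for every clustering $C$.

**Consistency**: $P_{d'}(C)\ge P_d(C)$ whenever $d'\le d$ within the clusters of $C$ and $d'\ge d$ between them.

**Locality**: Let $Y\subseteq X$, and suppose that with positive probability $Y$ is the union of exactly $j$ clusters of $F(X,d,k)$. Conditionally on this event, those $j$ clusters have distribution $F(Y,d,j)$.

**Continuity**: $P_d(C)$ is a continuous function of $d$.

We call $F$ *admissible* if it has these six properties. We consider two more. The first is the probabilistic form of a property from [1, 2].

**Refinement-confined**: For each data set, the outputs for $k=1,\dots,|X|$ can be coupled so that each refines the previous one.

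**Duplication invariance**: Replace every point by two copies at distance $\epsilon$ from each other, with copies of $x\neq y$ at distance $d(x,y)$. As $\epsilon\to0$, the probability of the duplicated version of $C$ tends to $P_d(C)$.

### 2.2 Forest functions

A *graph* is a finite set with a *conductance* $c_{xy}\ge0$ on each unordered pair. Its edges are the pairs of positive conductance, and subsets are regarded as induced subgraphs. Let

$$\tau(A)=\sum_{T\text{ spanning tree of }A}\ \prod_{e\in T}c_e ,$$

with $\tau=1$ for a single point. For $U\subseteq A$, let $\tau_U(A)$ be the same sum for the graph in which $U$ is identified to one vertex.

We use standard facts about electrical networks [17, Chapters 2 and 4]. In a connected graph with Laplacian $L$, the effective resistance between $x$ and $y$ is

$$R(x,y)=(1_x-1_y)^\top L^+(1_x-1_y)=\frac{\tau_{xy}}{\tau}=\frac{\partial\log\tau}{\partial c_{xy}}.$$

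By Rayleigh's monotonicity law, it does not increase when the graph is enlarged or vertices are identified.

**Definition 1** (Forest function). *Let $\beta>0$ and let $u=(u_n)_{n\ge1}$ be positive. Put $c_{xy}=d(x,y)^{-\beta}$. The forest function $F_{\beta,u}$ outputs each $k$-clustering $C$ with probability proportional to $\prod_{A\in C}u_{|A|}\tau(A)$. The rooted forest function $RF_\beta$ is the case $u_n=n$.*

Replacing $u_n$ by $a\gamma^nu_n$, with $a,\gamma>0$, does not change $F_{\beta,u}$.

## 3 Property-Based Characterization of Forest Functions

**Theorem 1.** *Every admissible function is a forest function.*

Thus, once the sizes of the clusters are given, the output of an admissible function has exactly the spanning tree distribution.

**Theorem 2.** *For every $\beta>0$, the function $RF_\beta$ is admissible, refinement-confined and duplication invariant.*

**Theorem 3.** *An admissible, refinement-confined function equals $F_{\beta,u}$ for some $\beta$ and some $u$ with $n-1\le u_n\le n$ for all $n$. If it is also duplication invariant, then it equals $RF_\beta$.*

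We prove Theorem 2 now, Theorem 1 in Sections 4 and 5, and Theorem 3 in Section 6.

*Proof of Theorem 2.* Let $n=|X|$. Isomorphism invariance and continuity are clear, and locality follows from the product form. Scale invariance holds because every spanning forest with $k$ trees has $n-k$ edges. For richness, let the distances between the clusters of $C$ tend to infinity. Every $k$-tree forest that induces a different clustering uses one of these pairs, so its weight tends to zero.

For consistency, note that the factor $|A|$ counts the choices of a root in $A$. The normalizing constant is therefore $Z=\sum_{|U|=k}\tau_U(X)$. Lowering a conductance between clusters lowers $Z$ and leaves the weight of $C$ unchanged. If $x,y$ lie in a cluster $A$, then Rayleigh's law gives

$$\frac{\partial\log\tau_U(X)}{\partial c_{xy}}\le\frac{\partial\log\tau(X)}{\partial c_{xy}}\le\frac{\partial\log\tau(A)}{\partial c_{xy}}$$

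for every $U$. Hence $\tau(A)/Z$ is nondecreasing in $c_{xy}$.

For refinement, let $B$ be the matrix with columns $\sqrt{c_{xy}}(1_x-1_y)$. Give each set $E$ of pairs probability proportional to $\det(B_E^\top B_E)$. By the Cauchy–Binet formula, this determinant is zero unless $E$ is a forest, and then it is $\prod_{e\in E}c_e$ times the product of the component sizes. So $RF_\beta(X,d,k)$ is the law of the components of $E$ given $|E|=n-k$.

The law of $E$ is determinantal with a symmetric kernel, and hence strongly Rayleigh [5, Proposition 3.5]. For a strongly Rayleigh law, the conditional law given $|E|=j+1$ stochastically dominates that given $|E|=j$, provided both events have positive probability [5, Theorem 4.19]. By Strassen's theorem the forests can be coupled so as to be nested.

Finally, duplicate the data and let the conductance $t$ between twins tend to infinity. The forests of leading order $t^n$ contain all $n$ twin edges. Each $k$-tree forest of $X$ corresponds to $4^{n-k}$ of them. Thus, for any $u$,

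$$\text{duplication turns }F_{\beta,u}\text{ into }F_{\beta,u'},\text{ where }u'_m=u_{2m}.\tag{1}$$

For $u_m=m$ the two functions coincide. $\square$

The proof also shows that $RF_\beta$ can be sampled in polynomial time, as a fixed-size determinantal point process [14].

## 4 From Locality to Cluster Weights

Throughout Sections 4–6, $F$ is admissible.

**Lemma 1.**

(i) *For each clustering $C$ and each $\epsilon>0$ there is $\rho>0$ such that $P_d(C)\ge1-\epsilon$ whenever every within-cluster distance is at most $\rho$ times every between-cluster distance.*

(ii) *Fix a data set $X$, a set $Y\subseteq X$, an integer $j$, and a family $D$ of disjoint nonempty subsets of $X\setminus Y$. There is $q\in[0,1]$ such that $P(C\cup D)=qP(C)$ for all $j$-clusterings $C$ of $Y$.*

*Proof.* For (i), choose $d_0$ with $P_{d_0}(C)\ge1-\epsilon$, and let $\rho$ be the ratio of its smallest distance to its largest. Some multiple of $d$ is at most $d_0$ within clusters and at least $d_0$ between them. Apply scale invariance and consistency.

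For (ii), suppose first that $D=\{A\}$. Locality gives the claim, with $q$ the probability that $A$ is a cluster of $F(Y\cup A,d,j+1)$. In general, add the members of $D$ one at a time. $\square$

We write $X_1+\dots+X_r$ for the disjoint union of data sets in which all distances between different summands equal a parameter $M$. Let $I_a$ be a pair of points at distance $a$. In a clustering, a pair is *closed* if it forms a cluster, and *open* if it forms two singletons.

**Lemma 2.** *Every clustering of every data set has positive probability.*

*Proof.* Consider clusterings of a sum in which each cluster lies inside a summand. Call such a clustering *viable* if it has positive probability for some $M$. By consistency, it then has positive probability for all larger $M$. By Lemma 1(ii), subfamilies of a viable clustering are viable. By the same lemma, viability is preserved when a subfamily is replaced by a viable clustering of the same points with the same number of clusters.

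Write $a\to b$ if it is viable in $I_a+I_b$ to have $I_a$ closed and $I_b$ open. We first show that $a\to b$ for all $a,b$.

Take a sum of $r\ge2$ pairs and ask for $2r-1$ clusters, so that exactly one cluster has two points. Consider an outcome in which these points $x,y$ come from different pairs, and let $x'$ be the partner of $x$. By Lemma 1, its probability is at most

$$P(\{x,y\},\{x'\})\le1-P(\{x,x'\},\{y\}),$$

which tends to $0$ as $M\to\infty$. So some clustering with exactly one closed pair is viable. Taking $r=2$ gives $1\to1$ by symmetry.

Taking $r=3$ shows that $\to$ is transitive. Suppose $a\to a'$ and $a'\to a''$. Start from a viable clustering of $I_a+I_{a'}+I_{a''}$ with one closed pair. At most two replacements make $I_a$ the closed pair, and discarding $I_{a'}$ gives $a\to a''$.

By continuity, $1\to1$ implies $\lambda\to1$ for some $\lambda>1$. Scale invariance and consistency give $a\to b$ whenever $a\le\lambda b$. Transitivity then gives $a\to b$ for all $a,b$.

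Now fix $X$. By Lemma 1(i), with $M=b$, choose $b$ so large that for every nonempty $A\subseteq X$, the cluster $A$ together with an open $I_b$ is viable. Form the sum of $X$, $I_b$ and $|X|$ copies of $I_a$. For small $a$, Lemma 1(i) shows that it is viable to close all the copies of $I_a$ and leave every other point a singleton.

We can now merge any two clusters $A_1,A_2\subseteq X$ by two replacements. First close $I_b$ and open one copy of $I_a$. Then replace $A_1$, $A_2$ and the closed $I_b$ by $A_1\cup A_2$ and the open $I_b$. Fewer than $|X|$ merges produce any clustering of $X$. Discarding the pairs completes the proof. $\square$

**Lemma 3.** *There are $\beta>0$ and a positive, isomorphism-invariant function $w$ on data sets such that every $k$-clustering $C$ of $X$ satisfies*

$$P(C)=\frac1{Z_k(X)}\prod_{A\in C}w(A),$$

*where $Z_k(X)$ is the sum of these products over all $k$-clusterings. In terms of $c=d^{-\beta}$, we have $w(\{x\})=1$ and $w(\{x,y\})=c_{xy}$, and $w(A)$ is homogeneous of degree $|A|-1$.*

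*Proof.* To *pad* a data set is to add pairs of new points, with every distance involving a new point equal to $1$. Pad $A$ with $|A|-1$ pairs and define

$$w(A)=\frac{P(A\text{ is one cluster, all pairs open})}{P(A\text{ is split into singletons, all pairs closed})}.$$

Both clusterings have $2|A|-1$ clusters, and both probabilities are positive by Lemma 2.

Pad $X$ with $|X|$ pairs. Extend each clustering $C$ of $X$ to a clustering $\hat C$ by closing $|C|$ pairs and opening the others. Then $\hat C$ has $2|X|$ clusters, and by symmetry its probability does not depend on which pairs are closed. By Lemma 1(ii), splitting a cluster $A$ of $C$ into singletons divides $P(\hat C)$ by $w(A)$. So $P(\hat C)$ is proportional to $\prod_{A\in C}w(A)$. For fixed $|C|$, the same lemma shows that $P(\hat C)$ is proportional to $P(C)$. This proves the product formula.

By scale invariance, $\prod_{A\in C}w(A,\lambda d)/w(A,d)$ is the same for all $k$-clusterings of a given data set. Apply this to the two clusterings that define $w(A)$. Since $w(I_1)=1$ by symmetry, we get

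$$w(A,\lambda d)=\phi(\lambda)^{|A|-1}w(A,d),\qquad\text{where }\phi(\lambda)=w(I_\lambda).$$

Taking $|A|=2$ shows that $\phi$ is multiplicative. On three points, $P(\{x,y\},\{z\})$ is proportional to $\phi(d(x,y))$. So $\phi$ is nonincreasing by consistency and nonconstant by richness. Hence $\phi(\lambda)=\lambda^{-\beta}$ for some $\beta>0$. $\square$

From now on we describe data sets by their conductances $c=d^{-\beta}$.

**Lemma 4.**

(a) *$w(A+B)\to0$ as $M\to\infty$.*

(b) *$w(B)$ is nondecreasing in each conductance.*

(c) *For $A\subseteq B$, the ratio $w(B)/w(A)$ is nonincreasing in each conductance inside $A$.*

(d) *$Z_2(X)/w(X)$ is nonincreasing in each conductance.*

*Proof.* In $A+B+I_1$, the probability of $\{A,B,I_1\}$ tends to $1$ by Lemma 1(i). The clustering consisting of $A\cup B$ and an open $I_1$ is $w(A+B)/(w(A)w(B))$ times as likely. This proves (a). It follows that, as $M\to\infty$,

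$$Z_2(B+\{z\})\to w(B)\qquad\text{and}\qquad Z_3(X+I_1)\to w(X)+Z_2(X).$$

For (b), apply consistency to a 2-clustering of $B+\{z\}$ that separates $x$ from $y$. Its weight does not involve $c_{xy}$, so $Z_2(B+\{z\})$ is nondecreasing in $c_{xy}$.

For (c), apply consistency to the 2-clustering of $B+\{z\}$ that has $A$ as a cluster. It shows that $w(A)/Z_2(B+\{z\})$ is nondecreasing in the conductances inside $A$.

For (d), apply consistency to the cluster $X$ together with an open $I_1$. It shows that $w(X)/Z_3(X+I_1)$ is nondecreasing in the conductances inside $X$.

In each case, let $M\to\infty$. $\square$

## 5 From Cluster Weights to Spanning Trees

We use two elementary facts.

**(F1)** A function on the open positive orthant that is nonincreasing in each variable and homogeneous of degree $0$ is constant. Indeed, any point is dominated by a multiple of any other.

**(F2)** A nonnegative function on the closed orthant that is nondecreasing, homogeneous, and an infimum of continuous functions is continuous. It is upper semicontinuous as an infimum. It is lower semicontinuous because every point close enough to $c$ dominates $(1-\epsilon)c$.

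Being monotone and homogeneous, $w$ is continuous at positive conductances. Extend it to all graphs by $w(c)=\inf_{\delta>0}w(c+\delta)$. The extension is continuous by (F2), and it vanishes on disconnected graphs by Lemma 4(a). The inequalities of Lemma 4 persist wherever their denominators are positive.

### 5.1 Cut vertices and cluster sizes

Let $u_n$ be the value of $w$ on the $n$-vertex path with unit conductances. Thus $u_1=u_2=1$.

**Lemma 5.** *The function $w$ is positive on connected graphs. Put $v(A)=w(A)/u_{|A|}$. If $A$ and $B$ share exactly one vertex and every edge of $A\cup B$ lies in $A$ or in $B$, then $v(A\cup B)=v(A)v(B)$. In particular, $v=\tau$ on trees.*

*Proof.* Regard $w(A\cup B)/(w(A)w(B))$ as a function of positive conductances in $A$ and $B$. It has degree $0$ and is nonincreasing by Lemma 4(c). By (F1) and isomorphism invariance it is a constant $\kappa(|A|,|B|)\ge0$. By continuity, $w(A\cup B)=\kappa(|A|,|B|)\,w(A)w(B)$ also holds when some conductances vanish.

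Suppose that $\kappa(2,2)=0$, so that $w$ vanishes on two-edge paths. Take a triangle $\Delta=\{x,y,z\}$, and join a fourth vertex $p$ to $x$ alone, with conductance $1$. Then $Z_2(\Delta\cup\{p\})=w(\Delta)+c_{yz}$. Consistency for $\{\Delta,\{p\}\}$, extended by continuity, shows that $w(\Delta)/c_{yz}$ is nondecreasing in $c_{yz}$. The same holds for the other two sides. So doubling all three conductances multiplies $w(\Delta)$ by at least $8$, whereas homogeneity gives $4$. Hence $w$ is positive on two-edge paths.

Now let $xy$ and $yz$ be edges of a graph, and suppose that $w$ is positive after the edge $xz$ is added. By Lemma 4(c) for the subset $\{x,y,z\}$, it was positive before. Any connected graph can be made complete by such additions, so $w$ is positive on connected graphs.

Gluing two paths end to end now gives $\kappa(m,n)=u_{m+n-1}/(u_mu_n)$, which is the product rule for $v$. $\square$

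The function $v$ is homogeneous and satisfies Lemma 4(b) and (c). We also need a weighted form of (d). Let $X$ be connected, give each vertex $x$ a positive integer *mass* $m_x$, and put $m(S)=\sum_{x\in S}m_x$. Then

$$\sum_{\{S,T\}}u_{m(S)}u_{m(T)}\frac{v(S)v(T)}{v(X)}\quad\text{is nonincreasing in each conductance,}\tag{2}$$

where the sum is over the 2-clusterings of $X$. To see this, attach $m_x-1$ leaves of unit conductance to each $x$, and apply Lemmas 4(d) and 5. A 2-clustering with connected parts either keeps every leaf with its vertex or cuts off a single leaf. Those of the second kind contribute a constant to $Z_2/w$.

**Lemma 6.** *There is a constant $K$ such that*

$$u_{2s}u_r\le K\,u_su_{s+r}\qquad\text{for all }r,s\ge1.\tag{3}$$

*Moreover, $(\log u_n)/n$ has a finite limit.*

*Proof.* Apply (2) to vertices $x,y,z$ of masses $s,s,r$ with $c_{xz}=c_{yz}=1$, and compare $c_{xy}=1$ with $c_{xy}=0$. This gives (3), with $K\ge2$ equal to twice the value of $v$ on the unit triangle.

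Put $\ell_n=\log u_n$ and $K_0=\log K$. The cases $s=1$ and $r=1$ of (3) give

$$\ell_r\le\ell_{r+1}+K_0\qquad\text{and}\qquad\ell_{2s}\le\ell_s+\ell_{s+1}+K_0.$$

So $\ell_n\le\ell_s+\ell_{s+1}+2K_0$ for $s=\lceil n/2\rceil$. Choose $K_1\ge K_0$ such that $\ell_n\le K_1(n-4)$ for $5\le n\le8$. By induction this bound holds for all $n\ge5$. Thus $\gamma=\liminf\ell_n/n<\infty$.

For fixed $s$, iterating (3) in $r$ gives $\gamma\ge(\ell_{2s}-\ell_s-K_0)/s$. In particular $\gamma$ is finite. The sequence $z_n=\ell_n-\gamma n$ therefore satisfies $z_{2s}\le z_s+K_0$ and $z_{2s-1}\le z_{2s}+K_0+\gamma$. It is thus bounded above by $O(\log n)$, and so $\limsup\ell_n/n\le\gamma$. $\square$

We now keep $v$ fixed and replace $u_n$ by $e^{-\gamma n}u_n$. This preserves (2), (3) and the formula $P(C)\propto\prod_{A\in C}u_{|A|}v(A)$. We may therefore assume that

$$\log u_n=o(n).\tag{4}$$

### 5.2 Contracting an edge

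Let $H$ be a graph with two marked vertices $x,y$, and let $H[t]$ be $H$ with $c_{xy}$ set to $t$.

**Lemma 7.** *For every such $H$,*

$$\lim_{t\to\infty}\frac{v(H[t])}{t}=\sum_{S\ni x,\ T\ni y}v(S)v(T),$$

*where the sum is over the 2-clusterings of $H$ that separate $x$ from $y$.*

*Proof.* Put $f_t(H)=v(H[t])/t$, which is nonincreasing in $t$ by Lemma 4(c). Denote its limit by $a(H)$ and the right-hand side by $b(H)$. Call $H$ a *page* if $H[1]$ is connected. If $H$ is not a page, both sides vanish. For a page, $a(H)>0$, because $H[t]$ contains a spanning tree through $xy$. The function $a$ is homogeneous of degree $|H|-2$, and it is continuous by (F2).

The idea is to glue many copies of $H$ along $x$ and $y$. Any gap between $a(H)$ and $b(H)$ then becomes exponentially large, and by (4) the size factors cannot hide it.

*Gluing.* For pages $H$ and $J$, let $HJ$ be obtained from their disjoint union by identifying the two copies of $x$ and the two copies of $y$. We claim that

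$$f_t(HJ)\le f_t(H)f_t(J),\qquad a(HJ)=a(H)a(J),\qquad b(HJ)=b(H)b(J).\tag{5}$$

By Lemma 4(c), the ratio $f_t(HJ)/(f_t(H)f_t(J))$ is nonincreasing in every conductance of $H$ and $J$ other than $c_{xy}$. It equals $1$ when $H[t]$ and $J[t]$ are trees. Passing to spanning trees through $xy$ therefore gives the first claim. The limit of the ratio as $t\to\infty$ is nonincreasing and has degree $0$. By (F1) and continuity it is identically $1$, which is the second claim. The third follows from Lemma 5.

Let $Q(X)$ be the sum in (2) with unit masses. By (4), its coefficients $u_{|S|}u_{|T|}$ are $e^{o(|X|)}$, uniformly in $S$.

*Proof that $b(H)\le a(H)$.* Fix $t>0$, and let $X=H^N[t]$, where $H^N$ consists of $N$ glued copies. By (2), $Q(X)$ is at most the value of $Q$ on a spanning tree of $X$. That value is $e^{o(N)}\sum_e1/c_e=e^{o(N)}$, the sum being over the edges of the tree. On the other hand, keeping only the terms that separate $x$ from $y$ and using (5),

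$$Q(X)\ge e^{-o(N)}\frac{b(H)^N}{t\,f_t(H)^N}.$$

Hence $b(H)\le f_t(H)$. Now let $t\to\infty$.

*Proof that $b(H)\ge a(H)$.* For a page $X$ put $\psi(X)=f_1(X)/a(X)\ge1$. Let $z\ne x,y$ be a vertex such that $X-z$ is also a page, and raise $t$ from $1$ to $\infty$. The total $Q(X[t])$ does not increase. By Lemma 4(c), no term with $x$ and $y$ on the same side decreases. So the increase of the term $\{\{z\},X-z\}$ is at most the sum of the separating terms at $t=1$:

$$\frac{a(X-z)}{a(X)}-\frac{f_1(X-z)}{f_1(X)}\le e^{o(|X|)}\frac{b(X)}{f_1(X)}\le e^{o(|X|)}\frac{b(X)}{a(X)}.$$

Multiplying by $a(X)/a(X-z)$ gives

$$1-\frac{\psi(X-z)}{\psi(X)}\le e^{o(|X|)}\frac{b(X)}{a(X-z)}.\tag{6}$$

Suppose that $b(H)/a(H)<\theta<1$, and fix any page $J$. Its unmarked vertices can be deleted one at a time so that it remains a page, by removing leaves of a spanning tree through $xy$. Apply (6) to each of these deletions in $H^NJ$. By (5), each right-hand side is $O(\theta^N)$. Hence, as $N\to\infty$,

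$$\psi(H^NJ)\le\big(1+O(\theta^N)\big)\psi(H^N),$$

with an implied constant depending on $J$.

Taking $J=H$ shows that $\Psi=\sup_N\psi(H^N)$ is finite. For any $J$, Lemma 4(c) gives $\psi(J)\le\psi(H^NJ)$. Letting $N\to\infty$ gives $\psi(J)\le\Psi$ for every page $J$.

But let $J_s$ be the path $x,z,y$ with both conductances equal to $s$. Then $f_1(J_s)\ge s^2$ and $a(J_s)=s\,a(J_1)$. So $\psi(J_s)\to\infty$ as $s\to\infty$, a contradiction. $\square$

### 5.3 A balanced bridge

Lemma 7 describes $v$ only when an edge is infinitely strong. To reach finite conductances, we attach a weak Wheatstone bridge and balance it, so that Rayleigh's inequality for $\tau$ becomes tight.

**Lemma 8.** *$v=\tau$ on all graphs.*

*Proof.* We use induction on the number of vertices. The claim is clear for at most two. Let $A$ have positive conductances and contain distinct vertices $x,y,p$. We abbreviate $v(A)$, $\tau(A)$ and $\tau_U(A)$ to $v$, $\tau$ and $\tau_U$.

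Form $X_1$ by adding three vertices $z,y',p'$ and five edges:

$$c_{zx}=r,\qquad c_{zy'}=s,\qquad c_{zp'}=1,\qquad c_{yy'}=t,\qquad c_{pp'}=t'.$$

Here $r,s\ge0$ and $r+s>0$. Let $X_0=X_1-p'$, and put

$$V_0=\lim_{t\to\infty}\frac{v(X_0)}t,\qquad V_1=\lim_{t'\to\infty}\lim_{t\to\infty}\frac{v(X_1)}{tt'}.$$

We compute these limits by Lemma 7, first at $yy'$ and then at $pp'$. In the second step, terms that already separate $p$ from $p'$ disappear, and in the remaining terms we apply the lemma to the part containing $p$ and $p'$.

The result is a sum of products of values of $v$ on parts that contain neither the edge $yy'$ nor the edge $pp'$. Without these two edges, the new vertices form a tree attached to $A$ only at $x$. By Lemma 5 and induction, $v$ agrees with $\tau$ on every such part, with one exception: a part containing all of $A$ carries the factor $v(A)$ in place of $\tau(A)$. When $A$ lies in one part, $z$ may join $A$, or $y'$, or (in $X_1$) $p'$. So the coefficient of $v(A)$ is $r+s$ in $V_0$ and $r+s+1$ in $V_1$.

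The same expansions hold for $\tau$, for which the limits count the spanning trees of the graphs with $yy'$ and $pp'$ contracted. Classifying those trees by their edges at $z$, and replacing $\tau(A)$ by $v(A)$, we obtain

$$V_0=(r+s)v+rs\,\tau_{xy},\qquad V_1=V_0+v+r\,\tau_{xp}+s\,\tau_{yp}+rs\,\tau_{xyp}.$$

By Lemma 4(c), $V_1/V_0$ is nonincreasing in $c_{xy}$. Fix $\alpha\in[0,1]$, and take $r=\delta\alpha$ and $s=\delta(1-\alpha)$. Then

$$\delta\Big(\frac{V_1}{V_0}-1\Big)=1+\delta\,\frac{\Phi_\alpha}{v}+O(\delta^2),\qquad\text{where }\Phi_\alpha=\alpha\tau_{xp}+(1-\alpha)\tau_{yp}-\alpha(1-\alpha)\tau_{xy}.$$

Letting $\delta\to0$ shows that $\Phi_\alpha/v$ is nonincreasing in $c_{xy}$ for each fixed $\alpha$.

Let $L$ be the Laplacian of $A$, and put $\mu=\alpha1_x+(1-\alpha)1_y-1_p$. Expanding the quadratic form gives

$$\Phi_\alpha/\tau=\alpha R(x,p)+(1-\alpha)R(y,p)-\alpha(1-\alpha)R(x,y)=\mu^\top L^+\mu>0.$$

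The derivative of this quantity in $c_{xy}$ is $-(\mu^\top h)^2$, where $h=L^+(1_x-1_y)$. The function $h$ is the potential of a unit current from $x$ to $y$, so $h(y)\le h(p)\le h(x)$ by the maximum principle. At any given conductances we may therefore choose $\alpha\in[0,1]$ with $\mu^\top h=0$. If $v$ is differentiable in $c_{xy}$ at that point, this choice gives

$$0\ge\frac{\partial}{\partial c_{xy}}\log\frac{\Phi_\alpha}{v}=\frac{\partial}{\partial c_{xy}}\log\frac{\tau}{v}.$$

Since $v$ is nondecreasing in $c_{xy}$ and $v/c_{xy}$ is nonincreasing, $v$ is locally Lipschitz in $c_{xy}$. So $\tau/v$ is nonincreasing in $c_{xy}$. The pair $x,y$ was arbitrary, and $\tau/v$ has degree $0$. By (F1) it is constant. By continuity, $v$ is the same multiple of $\tau$ on all graphs with this vertex set, and evaluating at a tree shows that the multiple is $1$. $\square$

Lemmas 3, 5 and 8 give $P(C)\propto\prod_{A\in C}u_{|A|}\tau(A)$. This proves Theorem 1.

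## 6 Determining the Size Factors

We keep the normalization (4), and first record one more consequence of (2). Take vertices $x,y$ of mass $1$ with $c_{xy}=t$. Join each of $N$ vertices of mass $m$ to both $x$ and $y$ by unit conductances. This graph has $\tau=2^N(t+N/2)$. A 2-clustering with connected parts either separates $x$ from $y$ or cuts off one of the $N$ vertices. Put

$$\Gamma=\mathbb E\big[u_{1+mB}\,u_{1+m(N-B)}\big],\qquad\Lambda=u_m\,u_{2+m(N-1)},$$

where $B$ is binomial with parameters $N$ and $1/2$. The sum in (2) equals

$$\frac{N\Lambda}2+\frac{\Gamma-N\Lambda/4}{t+N/2}.$$

Since it is nonincreasing in $t$,

$$\Gamma\ge N\Lambda/4.\tag{7}$$

*Proof of Theorem 3.* Let $F=F_{\beta,u}$ be refinement-confined. Then the probability that two given points share a cluster is nonincreasing in $k$. By continuity this also holds on connected graphs. Put $g(n)=u_{n+1}/n$.

*The sequence $g$ is nonincreasing.* Take a star with center $x$, with $N$ leaves of conductance $1/N$ and one further neighbor $z$ of conductance $1$. Attach $m-1$ leaves to $z$, and let their conductances tend to infinity. Fix $j\ge1$ and ask for $N+2-j$ clusters. In the limit, the forest contains all the strong edges and exactly $j$ edges at $x$. The odds that $x$ and $z$ share a cluster are

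$$\frac{\binom N{j-1}N^{-(j-1)}\,u_{j+m}\,u_1^{N-j+1}}{\binom Nj N^{-j}\,u_{j+1}\,u_m\,u_1^{N-j}}\ \longrightarrow\ \frac{u_1\,u_{j+m}}{u_m\,g(j)}\qquad(N\to\infty).$$

These odds are nondecreasing in $j$, so $g(j+1)/g(j)\le u_{j+m+1}/u_{j+m}$ for every $m\ge1$. By (4), the infimum of the right-hand side over $m$ is at most $1$. Hence $g$ decreases to a limit $\lambda\ge0$.

*A lower bound on $g$.* For $s\ge2$ we now have $u_{s+1}\le2u_s$. So (3) with $r=1$ gives $K'u_{2s}\le(K'u_s)^2$, where $K'=2K/u_1$. If $K'u_s<1$ for some $s\ge2$, then $u_n$ would decay exponentially along $n=2^is$, contrary to (4). Therefore $g(n)\ge1/(K'n)$.

*The limit is positive and bounds $u_m/m$.* Fix $m$, and let $N\to\infty$ through multiples of $3$. We have $u_n=O(n)$, and $N/3\le B\le2N/3$ except with exponentially small probability. Hence

$$\Gamma\le(mN/2)^2\,g(mN/3)^2+e^{-\Omega(N)},\qquad\Lambda\ge u_m\,m(N-1)\,g(mN).$$

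The exponential term is negligible by the lower bound on $g$. So (7) gives

$$\frac{u_m}m\,g(mN)\le(1+o(1))\,g(mN/3)^2.$$

If $\lambda=0$, the case $m=1$ gives $g(3n)\le g(n)/9$ for large $n$, which contradicts $g(n)\ge1/(K'n)$. So $\lambda>0$, and passing to the limit gives $u_m\le\lambda m$. Also $u_m\ge\lambda(m-1)$, because $g\ge\lambda$. Dividing $u$ by $\lambda$ proves the first assertion.

*Duplication.* Suppose that $F$ is also duplication invariant. By (1), the product $\prod_{i=1}^ku_{2n_i}/u_{n_i}$ depends only on $k$ and $\sum_in_i$. Iterating, the same is true of $\prod_i2^{-j}u_{2^jn_i}/u_{n_i}$ for every $j$. Since $u_n/n\to1$, letting $j\to\infty$ shows that it is true of $\prod_in_i/u_{n_i}$. Hence $F=RF_\beta$. $\square$

## 7 Impossibility and Independence Results

The properties of locality, consistency, richness and invariance do not distinguish single linkage from min-sum. Continuity does.

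**Corollary 1.** *Let $F$ be admissible.*

(i) *If the distances in $(X,d)$ are distinct, then $F(X,d^p,k)$ converges to the single linkage $k$-clustering as $p\to\infty$.*

(ii) *There is a four-point data set, not depending on $F$, on which $F$ outputs the unique min-sum 2-clustering with probability less than $1/2$.*

*Proof.* In (i), the distribution concentrates on the $k$-tree forest with the smallest product of edge lengths. This is the forest built by Kruskal's algorithm, and its components are the single linkage clusters.

For (ii), take $d_{12}=1$, $d_{34}=6$, $d_{13}=d_{24}=3$ and $d_{14}=d_{23}=100$. The sum of within-cluster distances is uniquely minimized by $\{13,24\}$. By Theorem 1, the clustering $\{12,34\}$ is $(3/2)^\beta$ times as likely. $\square$

Continuity was used only once in the proof of Theorem 1, to obtain $\lambda\to1$ in Lemma 2. The proof therefore gives more. Suppose that $F$ has the other five properties, and that on some four-point data set with $k=3$ it has a positive chance of joining a pair that is strictly longer than the complementary pair. Then $F$ is a forest function on all data sets.

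None of the six properties can be omitted from Theorem 1, as Figure 1 shows.

| Function | The only one of the six properties that fails |
|---|---|
| Rooted forests with root weights that depend on the labels | isomorphism invariance |
| Rooted forests with $c=e^{-d}$ | scale invariance |
| A uniformly random $k$-clustering | $k$-richness |
| $P(C)\propto\prod_{A\in C,\,\lvert A\rvert>1}\operatorname{diam}(A)^{-\beta(\lvert A\rvert-1)}$ | consistency |
| Single linkage on $d(x,y)\xi_{xy}$, with $\xi_{xy}$ i.i.d. exponential | locality |
| Min-sum, with ties broken uniformly at random | continuity |

Figure 1: Six functions that are not forest functions. Each has five of the six properties.

The first two rows follow from the proof of Theorem 2, and the third is immediate. The fourth function is local because it is a product, and scale invariant because the exponents have a fixed sum. It is rich because any $k$-clustering other than $C$ has a cluster that meets two clusters of $C$. It is not a forest function, since the weight of a triangle ignores its shortest side.

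The fifth function is Karger's contraction algorithm [12]. It inherits consistency from single linkage by fixing $\xi$, and it is continuous because ties have probability zero. On three points it agrees with forest functions only for $\beta=1$. On a star with conductances $1,1,2$ and $k=2$, it cuts the strong edge with probability $1/6$, whereas every $F_{1,u}$ does so with probability $1/5$.

The last function is local because its cost is additive over clusters. It is consistent because a change that favors a minimizer keeps it a minimizer and creates no new ones.

Two questions remain. First, we have not determined exactly which sequences $u$ make $F_{\beta,u}$ admissible. The choice matters: for unrooted forests, where $u_n=1$, inequality (7) fails at $N=5$, so they are not consistent. The underlying phenomenon, that an edge can be more likely in a uniform two-tree forest than in a uniform spanning tree, was observed by Tang and Zhang [19]. Second, our proof uses distance functions that violate the triangle inequality, and we do not know whether Theorem 1 holds for functions defined only on metric spaces.
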